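\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{{\rm F}}
\def\op{{\rm op}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{LiMuon in One Step: A Short Convergence Proof\\ for the Light and Fast Muon Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon is a popular optimizer for the weight matrices of large models. Its variant LiMuon, due to Huang, Luo and Chen, keeps a variance-reduced momentum in low-rank form and has sample complexity $O(\epsilon^{-3})$ under generalized smoothness. The known proof unrolls the momentum error over the whole trajectory, and is carried out separately in eight settings. We replace it by a one-step inequality for a single potential: the objective plus a multiple of the smoothed norm $(\|\zeta\|_\F^2+\lambda^2)^{1/2}$ of the momentum error $\zeta$. For the right $\lambda$, Jensen's inequality and an elementary scalar inequality control the sampling noise, the gradient-dependent smoothness and the compression bias together. No unrolled recursion, martingale inequality, geometric series or double sum is needed. All eight convergence theorems for LiMuon follow, with their original parameter ranges and constants.
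\end{abstract}

\section{Introduction}
Most parameters of a large model are arranged in matrices. The Muon optimizer \citep{jordan2024} exploits this by moving each matrix along the polar factor of its momentum. On nonconvex stochastic problems it finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples, whether the polar factor is computed by an exact singular value decomposition (SVD) \citep{shen2025} or by Newton-Schulz steps \citep{kim2026}. With the STORM estimator of \citet{cutkosky2019}, this improves to $O(\epsilon^{-3})$ \citep{sfyraki2025,qian2025}.

\citet{huang2026} proposed LiMuon, which also compresses the STORM momentum by randomized SVD \citep{halko2011}. Their main result is that the compressed method keeps the $O(\epsilon^{-3})$ complexity under the $(L_0,L_1)$-smoothness of \citet{zhang2020}. The difficulty lies in the momentum error. The noise entering this error grows with the gradient norm, and compression adds a bias that grows with the momentum norm. A normalized step decreases the objective only by the \emph{first} power of these norms, so the usual recursion for the \emph{squared} error does not close.

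The standard response, following \citet{cutkosky2020}, is to unroll the error into geometrically weighted sums over the past. When the noise depends on the gradient, these sums need a further argument. \citet[Lemma~C.9]{jin2021} analyze them through conditional expectations. \citet[Lemma~4.5]{liu2023}, whose analysis of normalized STORM is the closest to the present setting, run a backward induction for each time $t$. \citet{liu2025} use a martingale inequality of Burkholder-Davis-Gundy type. The resulting bounds must then be summed over $t$, with an exchange of the order of summation. \citet{huang2026} also unroll, once for each of their eight theorems.

One-step potential arguments are known when the noise does not depend on the gradient. They use a power of the error \citep{cutkosky2019,he2025}. \citet{qian2025} allow an $(L_0,L_1)$-smooth objective, but they too assume a gradient-independent bound on the noise, and they do not compress the momentum.

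\begin{table}[t]
\centering
\caption{Ways of controlling the momentum error in normalized methods.}
\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|l|c|c|c}
\hline
\textbf{Reference} & \textbf{Technique} & \textbf{One step} & \textbf{Gradient-dependent noise} & \textbf{Compression}\\ \hline
\citet{cutkosky2020} & unrolling, orthogonality & & & \\
\citet{liu2023} & unrolling, backward induction & & $\surd$ & \\
\citet{liu2025} & unrolling, martingale inequality & & $\surd$ & \\
\citet{huang2026} & unrolling, orthogonality & & $\surd$ (see Remark~\ref{rem:ass}) & $\surd$\\
\citet{he2025} & potential: power of the error & $\surd$ & & \\ \hline
This paper & potential: smoothed norm of the error & $\surd$ & $\surd$ & $\surd$\\ \hline
\end{tabular}}
\end{table}

We show that one step suffices for LiMuon as well (see Table~\ref{tab:1}), provided that the error $\zeta$ is measured by
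\[
H(\zeta)=\sqrt{\|\zeta\|_\F^2+\lambda^2}.
\]
This function is quadratic near the origin, so the baseline noise is charged at second order, as variance reduction requires. It is also $1$-Lipschitz, so all other perturbations are charged at first order, which a normalized step can afford. Our contributions are the following.
\begin{itemize}
\item[1)] We find a value of $\lambda$ for which $H$ obeys a linear one-step drift inequality with no loss in the constants (Lemma~\ref{lem:scalar}).
\item[2)] We deduce one convergence bound (Theorem~\ref{th:main}) whose proof takes about a page. All eight theorems of \citet{huang2026} follow by substituting parameters (Theorems~\ref{th:svd} and~\ref{th:ns}).
\item[3)] We use the smoothness assumption only at fixed matrices, whereas the original proof uses a stronger form of it at random iterates (Remark~\ref{rem:ass}).
\end{itemize}
Several ingredients are borrowed. The function $H$ is the familiar pseudo-Huber smoothing of a norm \citep{charbonnier1997}. Applying conditional Jensen under a square root, and then splitting off the gradient-dependent part, is the induction step of \citet{liu2023}; see also \citet{jin2021}. The descent estimate for an inexact polar factor follows \citet{kim2026}, and reserving part of the descent to pay for compression follows \citet{huang2026}. The new ingredient, to our knowledge, is the use of $H$ as a potential for the momentum error through Lemma~\ref{lem:scalar}.

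\section*{Notation}
For $A,B\in\R^{m\times n}$ we write $\langle A,B\rangle=\tr(A^\top B)$ and $r=\min(m,n)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. We freely use $|\langle A,B\rangle|\le\|A\|_*\|B\|_\op$ and $\|A\|_\F\le\|A\|_*\le\sqrt r\|A\|_\F$. The singular values of $A$ are $\nu_1(A)\ge\nu_2(A)\ge\cdots$, and $A^\dagger$ is its pseudoinverse.

\section{Preliminaries}
The problem is
\begin{equation}\label{eq:problem}
\min_{W\in\R^{m\times n}} F(W)=\E_{\xi\sim\mathcal D}[f(W;\xi)],
\end{equation}
where $F$ and $f(\cdot;\xi)$ are differentiable and possibly nonconvex.

A matrix $M$ with thin SVD $M=U\Sigma V^\top$ has the polar factor $P=UV^\top$, which satisfies
\begin{equation}\label{eq:polar}
\langle M,P\rangle=\tr\Sigma=\|M\|_*,\qquad \|P\|_\op\le1,\qquad \|P\|_\F\le\sqrt r .
\end{equation}
Muon steps along the polar factor of its momentum, or along an approximation $\text{Newton-Schulz}(M,q)=X_q$. Here $X_0=M/\max(1,\|M\|_\F)$ and $X_j=\pi(X_{j-1}X_{j-1}^\top)X_{j-1}$ for a fixed polynomial $\pi$.

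\section{The LiMuon Optimizer}
Algorithm~\ref{alg:1} collects the variants of LiMuon from \citet{huang2026}, with constant parameters as in their theorems. All samples and Gaussian sketches are drawn independently.

\begin{algorithm}[ht]
\caption{LiMuon \citep{huang2026}}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $W_0\in\R^{m\times n}$, $\eta>0$, $\beta\in(0,1)$; for Option \#2, integers $\hat r,s\ge2$ with $\hat r+s\le r$;
\STATE Draw $\xi_0\sim\mathcal D$ and set $M_0=\nabla f(W_0;\xi_0)$;
\FOR{$t=0,1,2,\ldots$}
\STATE $O_t=P_t$, the polar factor of $M_t$ (\textbf{exact SVD}), or $O_t=\textbf{Newton-Schulz}(M_t,q)$;
\STATE $W_{t+1}=W_t-\eta O_t$;
\STATE $\hat M_t=M_t$ (\textbf{Option \#1}), or $\hat M_t=\text{RSVD}(M_t,\hat r,s)$ (\textbf{Option \#2});
\STATE Draw $\xi_{t+1}\sim\mathcal D$ and set $M_{t+1}=\nabla f(W_{t+1};\xi_{t+1})+(1-\beta)\big(\hat M_t-\nabla f(W_t;\xi_{t+1})\big)$.
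\ENDFOR
\end{algorithmic}
\end{algorithm}

The routine $\text{RSVD}(A,\hat r,s)$ draws a standard Gaussian matrix $\Omega\in\R^{n\times(\hat r+s)}$, computes a thin QR decomposition $A\Omega=QR$, and returns $QQ^\top A$. The result is stored in factored form through the SVD of $Q^\top A$, which is how Option \#2 saves memory.

We write $\E_t$ for the expectation conditional on everything drawn up to the computation of $M_t$. Under $\E_t$, the matrices $W_t$, $M_t$, $O_t$ and $W_{t+1}$ are fixed, while $\xi_{t+1}$ and the sketch used for $\hat M_t$ are fresh.

\section{Convergence Analysis}
We state one general theorem, and then specialize it to exact SVD and to Newton-Schulz steps. The proofs are in Appendix~\ref{app}. Numbered statements of \citet{huang2026} are cited from the conference version.

\begin{definition}
A random matrix $W$ is an $\epsilon$-stationary point of problem~\eqref{eq:problem} if $\E\|\nabla F(W)\|_*\le\epsilon$. This implies the same bound in the Frobenius norm.
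\end{definition}

Let $(\|\cdot\|,\|\cdot\|_\circ)$ be one of two pairs of dual norms: the \emph{Frobenius pair} $(\|\cdot\|_\F,\|\cdot\|_\F)$ or the \emph{spectral pair} $(\|\cdot\|_\op,\|\cdot\|_*)$. In both cases $\|\cdot\|_\F\le\|\cdot\|_\circ$.

\begin{assumption}[Generalized Smoothness]\label{ass:s}
There are $L_0,L_1\ge0$ such that, for all fixed $W,W'\in\R^{m\times n}$,
\[
\E_\xi\|\nabla f(W';\xi)-\nabla f(W;\xi)\|_\circ^2\le\big(L_0+L_1\|\nabla F(W)\|_*\big)^2\|W'-W\|^2 .
\]
\end{assumption}

\begin{assumption}[Bounded Variance]\label{ass:v}
For every $W$, we have $\E_\xi\nabla f(W;\xi)=\nabla F(W)$ and $\E_\xi\|\nabla f(W;\xi)-\nabla F(W)\|_\F^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:l}
The value $F^*=\inf_W F(W)$ is finite. We put $\Delta=F(W_0)-F^*$.
\end{assumption}

\begin{remark}\label{rem:ass}
Each of the four smoothness assumptions of \citet{huang2026} implies Assumption~\ref{ass:s} for the corresponding pair. Their Lipschitz assumptions give $L_0=L$ and $L_1=0$. Their generalized assumptions have the factor $L_0^2+L_1^2(\E\|\nabla F(W)\|_\circ)^2$, which for fixed $W$ is at most ours. Their proofs also use this factor at a random iterate, with the expectation taken over the trajectory. The fixed-matrix condition by itself gives only the larger quantity $\E\|\nabla F(W_t)\|_\circ^2$ at that step. We need only the fixed-matrix condition, so our results hold under either reading.
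\end{remark}

\subsection{Convergence Analysis of LiMuon with General Subroutines}
The subroutines in lines 4 and 6 of Algorithm~\ref{alg:1} enter only through constants $\delta\in[0,1)$, $\rho>0$ and $\gamma\ge0$ such that, almost surely for all $t$,
\begin{equation}\label{eq:sub}
\|O_t-P_t\|_\op\le\delta,\qquad \|O_t\|\le\rho,\qquad \E_t\|\hat M_t-M_t\|_\F\le\gamma\|M_t\|_\F .
\end{equation}
Our bounds are expressed through
\begin{equation}\label{eq:S}
S=\sqrt{\frac{\beta}{2-\beta}}\,\sigma+\sqrt{\frac{(1-\beta)^2}{(2-\beta)\beta}}\,L_0\eta\rho,
\qquad
\mathcal E_T(\rho)=\frac{\sigma}{(T+1)\beta}+S .
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:s},~\ref{ass:v},~\ref{ass:l} and condition~\eqref{eq:sub} hold for Algorithm~\ref{alg:1}. Choose $p\in(0,1-\delta]$, put $c=(1+\delta+p)\sqrt r$, and suppose that
\begin{equation}\label{eq:cond}
\gamma\le\frac{(1-\delta-p)\beta}{c(1-\beta)},
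\qquad
\mu:=p-L_1\eta\Big(\frac{\rho^2}{2}+\frac{c\rho(1-\beta)}{\beta}\Big)>0 .
\end{equation}
Then, for every $T\ge0$,
\[
\frac1{T+1}\sum_{t=0}^T\E\|\nabla F(W_t)\|_*
\le\frac1\mu\Big(\frac{\Delta}{(T+1)\eta}+\frac{L_0\eta\rho^2}{2}+c\,\mathcal E_T(\rho)\Big).
\]
\end{theorem}

\begin{remark}\label{rem:gamma}
Option \#1 has $\gamma=0$. For Option \#2 we let $\tau\in(0,1)$ be, as in \citet[proof of Lemma~A.4]{huang2026}, a constant with $(\sum_{j>\hat r}\nu_j(M_t)^2)^{1/2}\le\tau\|M_t\|_\F$ for all $t$. The standard error bound for RSVD (Lemma~\ref{lem:rsvd}) then gives the last part of~\eqref{eq:sub} with
\[
\gamma=\tau\Big(1+\frac{\hat r}{s-1}\Big)^{1/2}.
\]
This is the meaning of $\gamma$ in the next two theorems.
\end{remark}

To state the Lipschitz and generalized cases together, let $\kappa=1$ if $L_1=0$, and $\kappa=2$ otherwise. The conditions on $\eta$ below are void when $L_1=0$.

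\subsection{Convergence Analysis of LiMuon with Exact SVD}

\begin{theorem}\label{th:svd}
Let Assumptions~\ref{ass:s} (Frobenius pair),~\ref{ass:v} and~\ref{ass:l} hold, and run Algorithm~\ref{alg:1} with exact SVD.
\begin{itemize}
\item[(i)] With \textbf{Option \#1}, if $L_1\eta\le\min\big(\frac1{2r},\frac{\beta}{8r(1-\beta)}\big)$, then
\[
\frac1{T+1}\sum_{t=0}^T\E\|\nabla F(W_t)\|_*
\le\kappa\Big(\frac{\Delta}{(T+1)\eta}+\frac{rL_0\eta}{2}+2\sqrt r\,\mathcal E_T(\sqrt r)\Big).
\]
\item[(ii)] With \textbf{Option \#2}, if $L_1\eta\le\min\big(\frac1{4r},\frac{\beta}{12r(1-\beta)}\big)$ and $\gamma\le\frac{\beta}{3\sqrt r(1-\beta)}$, then
\[
\frac1{T+1}\sum_{t=0}^T\E\|\nabla F(W_t)\|_*
\le\kappa\Big(\frac{2\Delta}{(T+1)\eta}+rL_0\eta+3\sqrt r\,\mathcal E_T(\sqrt r)\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:rate}
For $\kappa=1$ and $\kappa=2$, part (i) gives Theorems 4.7 and 4.9 of \citet{huang2026}, and part (ii) gives their Theorems 4.11 and 4.13, with $1/T$ improved to $1/(T+1)$. For $T\ge1$, take $\beta=(T+1)^{-2/3}$ and $\eta=\eta_0\beta$, where $\eta_0>0$ is a constant with $12rL_1\eta_0\le1$. Both bounds are then $O(T^{-1/3})$. Each iteration draws one sample, so a uniformly chosen iterate is $\epsilon$-stationary after $O(\epsilon^{-3})$ samples. As in the original theorems, the condition on $\gamma$ in Option \#2 then requires $\tau=O(T^{-2/3})$.
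\end{remark}

\subsection{Convergence Analysis of LiMuon with Newton-Schulz}
As in \citet{kim2026} and \citet{huang2026}, let $\varepsilon_q\in(0,1)$ be a constant bounding the polar approximation error $\|O_t-P_t\|_\op$ for all $t$, and put $\chi_q=1/(1-\varepsilon_q)$.

\begin{theorem}\label{th:ns}
Let Assumptions~\ref{ass:s} (spectral pair),~\ref{ass:v} and~\ref{ass:l} hold, and run Algorithm~\ref{alg:1} with Newton-Schulz steps.
\begin{itemize}
\item[(i)] With \textbf{Option \#1}, if $L_1\eta\le\min\big(\frac{1-\varepsilon_q}{2(1+\varepsilon_q)^2},\frac{(1-\varepsilon_q)\beta}{8\sqrt r(1+\varepsilon_q)(1-\beta)}\big)$, then
\[
\frac1{T+1}\sum_{t=0}^T\E\|\nabla F(W_t)\|_*
\le\kappa\chi_q\Big(\frac{\Delta}{(T+1)\eta}+\frac{L_0\eta(1+\varepsilon_q)^2}{2}+2\sqrt r\,\mathcal E_T(1+\varepsilon_q)\Big).
\]
\item[(ii)] With \textbf{Option \#2}, if $L_1\eta\le\min\big(\frac{1-\varepsilon_q}{4(1+\varepsilon_q)^2},\frac{(1-\varepsilon_q)\beta}{4\sqrt r(1+\varepsilon_q)(3+\varepsilon_q)(1-\beta)}\big)$ and $\gamma\le\frac{(1-\varepsilon_q)\beta}{(3+\varepsilon_q)\sqrt r(1-\beta)}$, then
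\[
\frac1{T+1}\sum_{t=0}^T\E\|\nabla F(W_t)\|_*
\le\kappa\chi_q\Big(\frac{2\Delta}{(T+1)\eta}+L_0\eta(1+\varepsilon_q)^2+(3+\varepsilon_q)\sqrt r\,\mathcal E_T(1+\varepsilon_q)\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) gives Theorems 4.17 and 4.19 of \citet{huang2026}, and part (ii) gives their Theorems 4.21 and 4.23. With $\beta=(T+1)^{-2/3}$ and $\eta=\eta_0\beta$, we recover their rate $O(\chi_qT^{-1/3})$ and sample complexity $O(\chi_q^3\epsilon^{-3})$. Here, as there, the hidden constant depends on $\eta_0$, whose admissible range shrinks with $1-\varepsilon_q$ when $L_1>0$.
\end{remark}

\section{Conclusion}
The convergence theory of LiMuon follows from a one-step inequality for one potential. Measuring the momentum error by a smoothed norm lets variance reduction, generalized smoothness and low-rank compression be handled in the same estimate. The argument covers exact SVD and Newton-Schulz steps alike, and it loses nothing in the parameter ranges or the constants.

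\begin{thebibliography}{99}

\bibitem[Charbonnier et~al.(1997)]{charbonnier1997}
P.~Charbonnier, L.~Blanc-F\'eraud, G.~Aubert, and M.~Barlaud.
Deterministic edge-preserving regularization in computed imaging.
\emph{IEEE Transactions on Image Processing}, 6(2):298--311, 1997.

\bibitem[Cutkosky and Mehta(2020)]{cutkosky2020}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{ICML}, 2020. arXiv:2002.03305.

\bibitem[Cutkosky and Orabona(2019)]{cutkosky2019}
A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD.
In \emph{NeurIPS}, 2019.

\bibitem[Halko et~al.(2011)]{halko2011}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions.
\emph{SIAM Review}, 53(2):217--288, 2011.

\bibitem[He et~al.(2025)]{he2025}
C.~He, Z.~Lu, D.~Sun, and Z.~Deng.
Complexity of normalized stochastic first-order methods with momentum under heavy-tailed noise.
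arXiv:2506.11214, 2025.

\bibitem[Huang et~al.(2026)]{huang2026}
F.~Huang, Y.~Luo, and S.~Chen.
LiMuon: Light and fast Muon optimizer for large models.
In \emph{ICML}, 2026. arXiv:2509.14562.

\bibitem[Jin et~al.(2021)]{jin2021}
J.~Jin, B.~Zhang, H.~Wang, and L.~Wang.
Non-convex distributionally robust optimization: Non-asymptotic analysis.
In \emph{NeurIPS}, 2021. arXiv:2110.12459.

\bibitem[Jordan et~al.(2024)]{jordan2024}
K.~Jordan et~al.
Muon: An optimizer for hidden layers in neural networks.
Blog post, 2024.

\bibitem[Kim and Oh(2026)]{kim2026}
G.~Y. Kim and M.~Oh.
Convergence of Muon with Newton-Schulz. 2026.

\bibitem[Liu et~al.(2023)]{liu2023}
Z.~Liu, S.~Jagabathula, and Z.~Zhou.
Near-optimal non-convex stochastic optimization under generalized smoothness.
arXiv:2302.06032, 2023.

\bibitem[Liu and Zhou(2025)]{liu2025}
Z.~Liu and Z.~Zhou.
Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping.
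In \emph{ICLR}, 2025. arXiv:2412.19529.

\bibitem[Qian et~al.(2025)]{qian2025}
X.~Qian, H.~Rammal, D.~Kovalev, and P.~Richt\'arik.
Muon is provably faster with momentum variance reduction.
arXiv:2512.16598, 2025.

\bibitem[Sfyraki and Wang(2025)]{sfyraki2025}
M.-E. Sfyraki and J.-K. Wang.
Lions and Muons: Optimization via stochastic Frank-Wolfe.
arXiv preprint, 2025.

\bibitem[Shen et~al.(2025)]{shen2025}
W.~Shen, R.~Huang, M.~Huang, C.~Shen, and J.~Zhang.
On the convergence analysis of Muon.
arXiv preprint, 2025.

\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie.
Why gradient clipping accelerates training: A theoretical justification for adaptivity.
In \emph{ICLR}, 2020.

\end{thebibliography}

\newpage
\appendix

\section{Convergence Analysis of LiMuon}\label{app}
Throughout, $a=1-\beta\in(0,1)$. We begin with the scalar inequality on which the proof rests. The map $x^2\mapsto a^2x^2+v^2$ describes one step of a mean squared error under noise of size $v$. The lemma says that, in the smoothed norm, this step pulls $x$ linearly toward its fixed point $S$.

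\begin{lemma}\label{lem:scalar}
Let $S\ge0$, $v=\sqrt{1-a^2}\,S$ and $\lambda=\sqrt{a(2+a)}\,S$. Then, for all $x\ge0$,
\[
\sqrt{a^2x^2+v^2+\lambda^2}\le\sqrt{x^2+\lambda^2}-\beta(x-S).
\]
\end{lemma}

\begin{proof}
Call the left root $k$ and the right root $h$. Put $y=x+aS$, $z=ax+S$ and $d=2aS(x-S)$. Expanding gives $h^2=y^2-d$ and $k^2=z^2-d$. Hence $h^2+z^2=k^2+y^2$ and
\[
(hz)^2-(ky)^2=d(y^2-z^2)=2aS(1-a^2)(x+S)(x-S)^2\ge0 .
\]
Since $h,k,y,z\ge0$, it follows that $(h+z)^2\ge(k+y)^2$. Thus $h-k\ge y-z=\beta(x-S)$.
\end{proof}

\subsection{Convergence Analysis of LiMuon with General Subroutines}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $G_t=\nabla F(W_t)$, $\zeta_t=M_t-G_t$ and $\ell_t=L_0+L_1\|G_t\|_*$. Take $S$ from~\eqref{eq:S} and $v,\lambda$ from Lemma~\ref{lem:scalar}. Since $1-a^2=\beta(2-\beta)$, we have $v=\beta\sigma+aL_0\eta\rho$. The function $H(X)=(\|X\|_\F^2+\lambda^2)^{1/2}$ is the Euclidean norm of the pair $(X,\lambda)$, so it is $1$-Lipschitz in $\|\cdot\|_\F$. Our potential is
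\[
\Phi_t=\frac{F(W_t)-F^*}{\eta}+\frac c\beta\big(H(\zeta_t)-\lambda\big)\ \ge0 .
\]

\emph{The objective.} Assumptions~\ref{ass:s} and~\ref{ass:v} and Jensen's inequality give $\|\nabla F(W)-G_t\|_\circ\le\ell_t\|W-W_t\|$ for all $W$. Integrating along the step,
\[
\frac{F(W_{t+1})-F(W_t)}{\eta}=-\int_0^1\langle\nabla F(W_t-u\eta O_t),O_t\rangle\,du\le-\langle G_t,O_t\rangle+\frac{\ell_t\eta\rho^2}{2}.
\]
By~\eqref{eq:polar} and~\eqref{eq:sub},
\[
\langle G_t,O_t\rangle=\langle M_t,P_t\rangle+\langle M_t,O_t-P_t\rangle-\langle\zeta_t,O_t\rangle\ge(1-\delta)\|M_t\|_*-(1+\delta)\|\zeta_t\|_* .
\]
Using $p\|M_t\|_*\ge p\|G_t\|_*-p\|\zeta_t\|_*$ and then $\|\zeta_t\|_*\le\sqrt r\|\zeta_t\|_\F$, we obtain
\begin{equation}\label{eq:obj}
\frac{F(W_{t+1})-F(W_t)}{\eta}\le-p\|G_t\|_*-(1-\delta-p)\|M_t\|_*+c\|\zeta_t\|_\F+\frac{\ell_t\eta\rho^2}{2}.
\end{equation}

\emph{The error.} The momentum update is $M_{t+1}=a\hat M_t+Y_t$, where
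\[
Y_t=\beta\nabla f(W_{t+1};\xi_{t+1})+a\big(\nabla f(W_{t+1};\xi_{t+1})-\nabla f(W_t;\xi_{t+1})\big).
\]
Put $N_t=Y_t-\E_tY_t$. Since $\E_tY_t=G_{t+1}-aG_t$,
\begin{equation}\label{eq:rec}
\zeta_{t+1}=a\zeta_t+N_t+a(\hat M_t-M_t).
\end{equation}
Center the two terms of $Y_t$ separately, and recall that centering does not increase a Frobenius second moment. Minkowski's inequality and Assumptions~\ref{ass:v} and~\ref{ass:s} then give
\[
(\E_t\|N_t\|_\F^2)^{1/2}\le\beta\sigma+a\ell_t\eta\rho=v+w_t,\qquad w_t:=aL_1\eta\rho\|G_t\|_* .
\]
We apply, in turn, Jensen's inequality with $\E_tN_t=0$, the triangle inequality in $\R^3$, and Lemma~\ref{lem:scalar}:
\begin{align*}
\E_tH(a\zeta_t+N_t)&\le\sqrt{a^2\|\zeta_t\|_\F^2+(v+w_t)^2+\lambda^2}\\
&\le\sqrt{a^2\|\zeta_t\|_\F^2+v^2+\lambda^2}+w_t
\ \le\ H(\zeta_t)-\beta\big(\|\zeta_t\|_\F-S\big)+w_t .
\end{align*}
Because $H$ is $1$-Lipschitz, the last term of~\eqref{eq:rec} adds at most $a\,\E_t\|\hat M_t-M_t\|_\F\le a\gamma\|M_t\|_*$. Therefore
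\begin{equation}\label{eq:err}
\E_tH(\zeta_{t+1})-H(\zeta_t)\le-\beta\|\zeta_t\|_\F+\beta S+aL_1\eta\rho\|G_t\|_*+a\gamma\|M_t\|_* .
\end{equation}

\emph{The potential.} Add $c/\beta$ times~\eqref{eq:err} to~\eqref{eq:obj}. The terms in $\|\zeta_t\|_\F$ cancel. By~\eqref{eq:cond}, the coefficient of $\|M_t\|_*$ is nonpositive and that of $\|G_t\|_*$ is $-\mu$. Hence
\begin{equation}\label{eq:drift}
\E_t\Phi_{t+1}+\mu\|G_t\|_*\le\Phi_t+\frac{L_0\eta\rho^2}{2}+cS .
\end{equation}
Since $H(\zeta_0)-\lambda\le\|\zeta_0\|_\F$ and $\E\|\zeta_0\|_\F\le\sigma$, we have $\E\Phi_0\le\Delta/\eta+c\sigma/\beta$. In particular, \eqref{eq:drift} makes every $\E\Phi_t$ finite. Taking expectations, summing over $t=0,\ldots,T$ and using $\Phi_{T+1}\ge0$ gives
\[
\mu\sum_{t=0}^T\E\|G_t\|_*\le\frac\Delta\eta+\frac{c\sigma}{\beta}+(T+1)\Big(\frac{L_0\eta\rho^2}{2}+cS\Big).
\]
Dividing by $\mu(T+1)$ completes the proof.
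\end{proof}

\subsection{Convergence Analysis of LiMuon with Exact SVD and with Newton-Schulz}
The next lemma serves only to identify the constant $\gamma$ in Remark~\ref{rem:gamma}. \citet{huang2026} quote it without proof. We recall the standard argument for completeness.

\begin{lemma}[{\citealp[Theorem~10.5]{halko2011}}]\label{lem:rsvd}
Let $A\in\R^{m\times n}$ be fixed, $\hat r,s\ge2$ and $\hat r+s\le r$. Then $\hat A=\mathrm{RSVD}(A,\hat r,s)$ satisfies
\[
\E\|A-\hat A\|_\F\le\Big(1+\frac{\hat r}{s-1}\Big)^{1/2}\Big(\sum_{j>\hat r}\nu_j(A)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $V\in\R^{n\times\hat r}$ hold the leading right singular vectors of $A$. Put $B=A(I-VV^\top)$, so that $BV=0$ and $\|B\|_\F^2=\sum_{j>\hat r}\nu_j(A)^2$. The $\hat r\times(\hat r+s)$ matrix $\Gamma=V^\top\Omega$ is standard Gaussian, is independent of $B\Omega$, and satisfies $\Gamma\Gamma^\dagger=I$ almost surely. The columns of
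\[
C=A\Omega\Gamma^\dagger V^\top=AVV^\top+B\Omega\Gamma^\dagger V^\top
\]
lie in the range of $Q$, and $\hat A$ is the closest such matrix to $A$. Hence
\[
\|A-\hat A\|_\F^2\le\|A-C\|_\F^2=\|B\|_\F^2+\|B\Omega\Gamma^\dagger\|_\F^2 .
\]
Given $\Gamma$, the last term has mean $\|B\|_\F^2\tr\big((\Gamma\Gamma^\top)^{-1}\big)$. The inverse Wishart mean $\E(\Gamma\Gamma^\top)^{-1}=I_{\hat r}/(s-1)$ and Jensen's inequality finish the proof.
\end{proof}

Since $C$ has rank at most $\hat r$, the same proof applies if RSVD truncates the SVD of $Q^\top A$ to its $\hat r$ leading terms.

\begin{proof}[Proof of Theorems~\ref{th:svd} and~\ref{th:ns}]
We apply Theorem~\ref{th:main} with the following values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\delta$ & $\rho$ & $p$ & $c$\\ \midrule
Exact SVD, Option \#1 & $0$ & $\sqrt r$ & $1$ & $2\sqrt r$\\
Exact SVD, Option \#2 & $0$ & $\sqrt r$ & $1/2$ & $3\sqrt r/2$\\
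Newton-Schulz, Option \#1 & $\varepsilon_q$ & $1+\varepsilon_q$ & $1-\varepsilon_q$ & $2\sqrt r$\\
Newton-Schulz, Option \#2 & $\varepsilon_q$ & $1+\varepsilon_q$ & $(1-\varepsilon_q)/2$ & $(3+\varepsilon_q)\sqrt r/2$\\ \bottomrule
\end{tabular}
\end{center}
Condition~\eqref{eq:sub} holds by~\eqref{eq:polar} and Remark~\ref{rem:gamma}. The first condition in~\eqref{eq:cond} reads $0\le0$ for Option \#1, and is the stated condition on $\gamma$ for Option \#2. In every row, the stated condition on $\eta$ is
\[
L_1\eta\le\min\Big(\frac{p}{2\rho^2},\frac{p\beta}{4c\rho(1-\beta)}\Big).
\]
It gives $\mu\ge p-p/4-p/4=p/2$, and $\mu=p$ when $L_1=0$. So $1/\mu\le\kappa/p$, and substituting each row into Theorem~\ref{th:main} gives the four bounds.
\end{proof}

\end{document}
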